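# Source Labels Multiply Target Labels: The Limits of One-Batch Labeling in Covariate-Shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kpotufe and Martinet showed that, in nonparametric classification under covariate-shift, a source sample is worth a certain number of target labels, and that this number *adds* to the number $m$ of actual target labels. They also gave a procedure that chooses which points of an unlabeled target pool to label, in a single batch, and retains this rate. We determine how far any such procedure can go.

When the Bayes classifier is unique, the source sample *multiplies* $m$ by a power of its own size. We establish this with lower and upper bounds that match up to constants, for all source sizes, pool sizes and label budgets. In contrast, no procedure that selects points from covariates alone can beat the additive rate.

We then drop all assumptions on the source marginal. We identify the region in which every reliable procedure has to request labels, instance by instance, and the number of labels it has to request there. A nearest neighbor rule with no distributional inputs meets this requirement up to logarithmic factors.

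## 1. Introduction

Suppose we hold $n_P$ labeled points from a source distribution $P$ and $n_Q$ unlabeled points from a target $Q$. We can send $m$ of the target points to an annotator, once. Which points should we send, and what target error can we then expect?

Kpotufe and Martinet [1] studied this question under covariate-shift, measuring the singularity of $Q_X$ with respect to $P_X$ by a *transfer-exponent* $\gamma$. Let $\alpha,\beta,d$ be the usual smoothness, noise and dimension parameters, and write

$$d_0=2+d/\alpha,\qquad \epsilon_P=n_P^{-1/(d_0+\gamma/\alpha)}.$$

With $m$ i.i.d. target labels, their minimax excess error is of order

$$\big(\epsilon_P^{-d_0}+m\big)^{-(1+\beta)/d_0}.\tag{1.1}$$

Thus one of the two samples can always be discarded at the cost of a constant. Their selection procedure, based on $k$-$2k$ covers, requests labels where source points are scarce, and nearly matches the rate of labeling the whole pool. Their lower bound concerns i.i.d. labels, so it does not say whether a better selection exists.

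We show that it does. The minimax rate over all one-batch procedures is

$$n_{\rm eff}^{-(1+\beta)/d_0},\qquad n_{\rm eff}=\epsilon_P^{-d_0}+\min\big\{n_Q,\ m\,\epsilon_P^{-\beta}\big\}.\tag{1.2}$$

For instance, take $\alpha=\beta=d=\gamma=1$, as for a target on a curve inside a planar source, and let the pool be large. Target labels then start to pay off at $m\approx n_P^{1/2}$ rather than $n_P^{3/4}$. At $m=n_P=n$, the error is $n^{-5/6}$ rather than $n^{-2/3}$.

The reason for the gain is simple. The source determines the Bayes label wherever the margin exceeds $\epsilon_P$. This leaves a region of mass about $\epsilon_P^\beta$, and the whole budget can be spent there. Our lower bound shows that nothing more can be extracted from the source.

### Detailed Results and Related Work

Theorems 1 and 2 establish (1.2), without logarithmic factors. Theorem 1 also shows that (1.1) is the limit of every selection rule that ignores source labels. This includes the covers of [1] and those of Berlind and Urner [3], on which they build. Theorem 3 gives lower and upper bounds on label requests for an arbitrary source marginal and an individual regression function. Theorem 4 gives a parameter-free procedure.

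Later work has refined the transfer-exponent by averaging it [4, 5], and has treated VC classes [6] and changing conditionals [7, 8]. The minimax classification rates in these works concern i.i.d. target labels, and essentially take the better of a source rate and a target rate. Appendix A extends (1.2) to the averaged exponent of [4]. Rates in which the two sample sizes interact have recently been found in regression [9, 10]. They arise from particular marginals with i.i.d. sampling, and (1.1) rules out such an effect in the minimax setting considered here.

With no source data and fully sequential queries, the rate is $m^{-(1+\beta)/(d_0-\beta)}$ up to logarithms [11, 12]. Querying where a preliminary classifier is unsure is an old idea [13], also used in domain adaptation [14]. Two-stage designs were analyzed for piecewise constant regression in [15], and limited rounds of feedback for contextual bandits in [16]. We claim no novelty for this idea. Our contribution is to determine its exact value under covariate-shift and to show that no other use of one batch does better.

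Several proof devices are borrowed. The thinning of $P_X$ near the target support follows [1], and random signs on a grid follow [2]. Randomizing the location of the hard region follows [17]. The instance-wise lower bound uses a change of measure as in [18]. Giving priority to coarse decisions when aggregating follows [12]. Our final nearest neighbor vote is a variant of those in [1, 19].

### Paper Outline

Section 2 contains definitions, and Section 3 states the results. Lower bounds are proved in Section 4 and upper bounds in Section 5.

## 2. Preliminaries

### 2.1 Distributional Setting

Let $(\mathcal X,\rho)$ be a compact metric space of diameter $1$, with closed balls $B(x,r)$. The distributions $P,Q$ on $\mathcal X\times\{0,1\}$ share a regression function $\eta$. We write $f=\eta-1/2$ and $h^*=\mathbb 1\{f\ge0\}$, and let $\mathcal X_Q$ be the support of $Q_X$. The excess error of a classifier $h$ is

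$$\mathcal E_Q(h)=2\int|f|\,\mathbb 1\{h\ne h^*\}\,dQ_X .$$

**Definition 1 (Transfer class).** Fix $\alpha\in(0,1]$, $d\ge1$, $0<\beta\le d/\alpha$, $\gamma\in[0,\infty)$, $C_\gamma,C_d\in(0,1]$ and $L,C_\beta>0$. The class $\mathcal T$ consists of the pairs $(P,Q)$ satisfying, for all $r\in(0,1]$ and $t>0$:

- **(TE)** $P_X(B(x,r))\ge C_\gamma r^\gamma Q_X(B(x,r))$ for all $x$ in a set of full $Q_X$-measure;
- **(DM)** $Q_X(B(x,r))\ge C_dr^d$ for all $x\in\mathcal X_Q$;
- **(H)** $|\eta(x)-\eta(x')|\le L\rho(x,x')^\alpha$ for all $x,x'$;
- **(N)** $Q_X(|f|\le t)\le C_\beta t^\beta$.

This is the class $\mathcal T_{\rm(DM)}$ of [1], with the added requirement $Q_X(f=0)=0$, as in [5, 11, 12]. The requirement leaves the i.i.d. rate (1.1) unchanged, by Theorem 1(b) below. It is natural when labels are selected: with unrestricted ties, even sequential querying gains nothing over i.i.d. sampling [17]. Theorem 3 does not use (N).

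We use one result of [1], namely their Theorem 2: over $\mathcal T$, a $k$-NN classifier on the source sample and $m\ge0$ i.i.d. target labels has expected excess error at most a constant times (1.1).

### 2.2 One-Batch Learners

**Definition 2.** A *one-batch learner* observes $n_P\ge1$ labeled points from $P$ and an independent pool of $n_Q\ge1$ points from $Q_X$. It selects a subset of the pool, possibly at random, receives the labels of that subset, and outputs a classifier $\hat h$. It is *label-blind* if the selection does not depend on the source labels. Its classifier may still use them.

We write $M(A)$ for the number of requests that fall in $A\subset\mathcal X$, and $M=M(\mathcal X)$.

### 2.3 Source Information and the Doubt Set

Let $B_t(x)=\{y:L\rho(x,y)^\alpha\le t\}$. Under (H), $f$ stays within $t$ of $f(x)$ on this ball. Since $\rho^\alpha$ is a metric, $y\in B_t(x)$ implies $B_s(y)\subset B_{s+t}(x)$.

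**Definition 3.** The *source information* at $x$ and level $t$ is

$$I(x,t)=n_P\,t^2\,P_X(B_t(x)).$$

Given an accuracy $\epsilon$, a confidence parameter $\ell$ and a constant $a>0$, the *doubt set* is

$$U_a=\big\{x\in\mathcal X_Q:\ I\big(x,a(|f(x)|+\epsilon)\big)\le\ell\big\}.$$

So a point is in doubt if the source covers it poorly at the scale set by its own margin.

Note that $I(x,bt)\ge b^2I(x,t)$ for $b\ge1$. Put $\bar L=\max\{1,L\}$. For $t\le1$, (DM) gives the first bound below, and (DM) with (TE) gives the second for $Q_X$-almost every $x$:

$$Q_X(B_t(x))\ge C_d(t/\bar L)^{d/\alpha},\qquad I(x,t)\ge c\,(t/\epsilon_P)^{d_0+\gamma/\alpha}.\tag{2.1}$$

Throughout, $c$ and $C$ denote positive constants that depend only on the parameters in the assumptions in force.

Besides the inequalities of Hoeffding and Pinsker, we use three standard facts.

- **(F1)** A binomial variable of mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$. For $b\ge6\mu$, it is at least $b$ with probability at most $2^{-b}$.
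- **(F2)** ${\rm KL}({\rm Ber}(p)\,\|\,{\rm Ber}(q))\le\frac{16}3(p-q)^2$ for $q\in[1/4,3/4]$.
- **(F3)** Under (N), $\int\min\{1,(u/|f|)^p\}\,dQ_X\le C_pu^\beta$ for $p>\beta$ and $u>0$. This follows by summing over dyadic ranges of $|f|$.

## 3. Results Overview

### 3.1 Minimax Lower-Bounds

**Theorem 1.** *Let $(\mathcal X,\rho)=([0,1]^d,\|\cdot\|_\infty)$, and let $C_\beta\ge C_0(L,\alpha,\beta,\gamma,d)$. Consider a one-batch learner, which may know $P_X$ and $Q_X$, such that $\mathbb E M\le m$ for every pair in $\mathcal T$.*

*(a) We have* $\ \sup_{\mathcal T}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,n_{\rm eff}^{-(1+\beta)/d_0}$.

*(b) If the learner is label-blind, then* $\ \sup_{\mathcal T}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,\big(\epsilon_P^{-d_0}+\min\{n_Q,m\}\big)^{-(1+\beta)/d_0}$.

Some lower bound on $C_\beta$ is needed, since (N) cannot hold if $C_\beta<2^\beta$. By part (b), in the worst case covers are no better than labeling $m$ points at random.

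### 3.2 Minimax Upper-Bounds

**Theorem 2.** *On any $(\mathcal X,\rho)$, and for any $m\ge1$, there is a one-batch learner that uses the parameters of $\mathcal T$, never requests more than $m$ labels, and satisfies*

$$\sup_{\mathcal T}\mathbb E\,\mathcal E_Q(\hat h)\le C\,n_{\rm eff}^{-(1+\beta)/d_0}.$$

**Remark 1 (The benefits of labels).** Theorems 1 and 2 change three conclusions suggested by (1.1).

1. Given a large pool, target labels improve the rate once $m\gg\epsilon_P^{-(d_0-\beta)}$. This is polynomially below the threshold $\epsilon_P^{-d_0}$ of [1].
2. Beyond this threshold, the rate is $(\epsilon_P^\beta/m)^{(1+\beta)/d_0}$ as long as the pool is large enough. The source therefore gives a polynomial gain for every finite $\gamma$, even when $m\gg n_P$.
3. When $n_Q\gg\epsilon_P^{-d_0}$, order $n_Q\epsilon_P^\beta$ requests are necessary and sufficient to match the rate of the fully labeled pool. Label-blind learners need order $n_Q$.

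### 3.3 Label Requirements for an Arbitrary Source

Fix $L$, $\alpha$ and the two marginals. Call a learner *$(\epsilon,\ell)$-reliable* if, for every $\eta$ satisfying (H) and every $x\in\mathcal X_Q$ with $|f(x)|\ge\epsilon$,

$$\mathbb P(\hat h(x)\ne h^*(x))\le e^{-\ell}.$$

**Theorem 3.** *Let $P_X$ be arbitrary, $\ell\ge8$ and $0<\epsilon\le1/4$.*

*(a) Let $\eta$ be any $(L/2,\alpha)$-Hölder function with values in $[1/4,3/4]$. Under this $\eta$, every $(\epsilon,\ell)$-reliable one-batch learner satisfies*

$$\mathbb E\,M(B_\epsilon(x))\ge\frac{\ell}{200\,\epsilon^2}\qquad\text{for all }x\in U_{10}.$$

*If moreover $Q_X(B(x,r))\le C_d'r^d$ for all $x\in\mathcal X_Q$ and $r>0$, then*

$$\mathbb E M\ge c\,\ell\,\epsilon^{-d_0}\,Q_X(U_{10}).$$

*(b) Assume (DM) and $n_Q\ge C\ell\epsilon^{-d_0}$. Algorithm 1 of Section 5.1 is $(\epsilon,\ell)$-reliable, and under every $\eta$ satisfying (H),*

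$$\mathbb E M\le C\,\ell\,\epsilon^{-d_0}\big(Q_X(U_{1/80})+e^{-\ell}\big).$$

The upper mass bound in (a) is Assumption 2 of [1]. Passing from $U_{10}$ to $U_{1/80}$ amounts to changing $n_P$ and $L$ by constant factors. If $P_X$ is doubling, a constant factor in $n_P$ suffices.

The requests of a label-blind learner have the same law under every $\eta$. Applying (a) with $\eta\equiv1/2$ shows that such a learner must always request labels throughout $\{x\in\mathcal X_Q:I(x,10\epsilon)\le\ell\}$.

**Example 1 (Lower-dimensional target).** Let $P_X$ be uniform on $[0,1]^{d+\gamma}$ and $Q_X$ uniform on the face spanned by the first $d$ coordinates. Take $\eta(x)=1/4+x_1/2$, $\alpha=L=1$ and $\ell=\log n_P$, with $n_P$ large. Put $w=(\ell/n_P)^{1/(2+d+\gamma)}$. For $\epsilon\ll w$, both doubt sets are slabs of width of order $w$. The optimal number of requests is then of order $w\,\ell\,\epsilon^{-(2+d)}$. Label-blind learners need order $\ell\,\epsilon^{-(2+d)}$.

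**Example 2 ($\gamma=\infty$).** Keep the same $\eta$ and $\ell$ on $[0,1]$. Let $Q_X$ be uniform and let $P_X$ have density proportional to $e^{-1/x}$. No finite transfer-exponent exists. Still, for large $n_P$ only points near $1/2$ are in doubt, and the conclusions of Example 1 hold with $d=1$ and $w=(\ell/n_P)^{1/3}$.

### 3.4 Adaptive Upper-Bounds

The next procedure requests the points that are undecided under the source and farthest from it.

Let $n=n_P+n_Q$, $\ell=2\log(2n)$ and $\tau_k=\sqrt{\ell/k}$. Let $\mathcal K$ and $\mathcal N$ be the sets of powers of two in $[1,2n_P]$ and $[1,n_Q]$ respectively. Write $\rho_k(y)$ for the distance from $y$ to its $k$-th nearest source point, with $\rho_k=\infty$ for $k>n_P$. Write $\hat f_k(y)$ for the average of $Y-1/2$ over the $k$ nearest source points. All ties are broken by index.

> **Algorithm 2 (parameter-free).** Put $m'=\lfloor m/(|\mathcal K||\mathcal N|)\rfloor$. Call $y$ *$k$-undecided* if $|\hat f_{k'}(y)|\le12\tau_{k'}$ for all $k'\in\mathcal K$ with $k'<k$.
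>
> *Selection.* For each $(k,N)\in\mathcal K\times\mathcal N$, consider the $k$-undecided points among the first $N$ pool points. Request the $m'$ of them with largest $\rho_k$, or all of them if there are fewer.
>
> *Prediction at $x$.* Order all labeled points, source and target, by distance to $x$. Let $S_k$ be the sum of $Y-1/2$ over the first $k$. Return $\mathbb 1\{S_k>0\}$ for the first $k$ with $|S_k|>2\sqrt{k\ell}$, and return $1$ if there is none.

**Theorem 4.** *Algorithm 2 requests at most $m$ labels, and satisfies the following.*

*(a) Assume only (DM) and (H). Let $\epsilon\in(0,1]$ be such that*

$$n_Q\ge C\ell\epsilon^{-d_0}\quad\text{and}\quad m\ge C\ell^3\big(1+\epsilon^{-d_0}Q_X(U_{1/80})\big).$$

*Then each $x\in\mathcal X_Q$ with $|f(x)|\ge\epsilon$ is misclassified with probability at most $2/n$.*

*(b) For every class $\mathcal T$ and every $m\ge1$,* $\ \sup_{\mathcal T}\mathbb E\,\mathcal E_Q(\hat h)\le C\,(\ell^4/n_{\rm eff})^{(1+\beta)/d_0}$.

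## 4. Lower Bound Analysis

### 4.1 Proof of Theorem 1

A construction with a single scale would let the learner put its whole budget on the hard points. We use two scales. The function $f$ has a plateau of height about $\epsilon_P$, as wide as (N) allows. The plateau contains wells that the source cannot locate, and the hard points lie at the bottom of these wells.

**Scales.** Call a number *dyadic* if it equals $2^{-j}$ for an integer $j\ge0$. Define, in this order:

- $R$, the largest dyadic number with $n_PR^{2\alpha+d+\gamma}\le10^{-4}$;
- $b$, the smallest dyadic number with $b\ge R^{\alpha\beta/d}$;
- $n_*=\min\{n_Q,4^dmb^{-d}\}$ in part (a), and $n_*=\min\{n_Q,4^dm\}$ in part (b);
- $r$, the largest dyadic number with $r\le R/4$ and $n_*r^{2\alpha+d}\le10^{-4}$;
- $s$, the smallest dyadic number with $s\ge(R/4)(4r/R)^{\alpha\beta/d}$.

Since $\alpha\beta\le d$, we have $r\le s\le R/4$ and $R\le b\le1$. Also $R^\alpha\asymp\epsilon_P$, $b^d\asymp\epsilon_P^\beta$ and $r^{-\alpha d_0}\asymp\epsilon_P^{-d_0}+n_*$. In both parts it therefore suffices to prove the lower bound $c\,r^{\alpha(1+\beta)}$.

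**Marginal $Q_X$.** Let $Q_X$ be uniform on the grid $r\mathbb Z^d\cap[0,1)^d$. We identify half-open dyadic cubes with the grid points they contain. Counting along each axis gives $Q_X(B(x,v))\ge v^d$ for grid points $x$ and $v\le1$. Hence (DM) holds.

**Marginal $P_X$.** A *cell* is a dyadic cube $\Gamma=x_0+[0,R)^d$. Its *corner* is $x_0$, and its *core* is $x_0+[R/4,R/2)^d$. Let $P'$ be uniform on the corners of all cells, and set

$$P_X=R^\gamma Q_X+(1-R^\gamma)P'.$$

Let $x$ be a grid point. For $v\le R$, we have $P_X(B(x,v))\ge v^\gamma Q_X(B(x,v))$. For $R<v\le1$, the ball contains at least $\lfloor v/R\rfloor^d$ corners. Thus $P'(B(x,v))\ge(v/2)^d$, while $Q_X(B(x,v))\le(3v)^d$. So (TE) holds with constant $6^{-d}$.

If $\gamma=0$, then $P_X=Q_X$ and the constant is $1$. If $\gamma>0$, we shrink the finished construction by the factor $6^{-d/\gamma}$. This raises the constant to $1$ and preserves (DM) and (N). It only requires starting from $6^{-d\alpha/\gamma}L$ in place of $L$, so we do not mention it again.

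**Conditional distributions.** Let the plateau $H$ be a dyadic cube of side $b$. It is fixed in part (a) and uniformly random in part (b). Independently for each cell $\Gamma\subset H$, choose a *well* $W_\Gamma$ uniformly among the dyadic cubes of side $s$ in its core. The union $W$ of the wells satisfies

$$4^{-d}(4r)^{\alpha\beta}\le Q_X(W)=(bs/R)^d\le(4r)^{\alpha\beta}.\tag{4.1}$$

Draw independent uniform signs $\sigma_x$ for $x\in W$, and put $\sigma_x=1$ elsewhere. With $\lambda=\min\{L,1/2\}/4$, define on the grid

$$g(x)=\min\big\{R/4,\ \max\{r,\rho(x,W)\}\big\}^\alpha+\rho(x,H)^\alpha,\qquad f(x)=\lambda\sigma_xg(x).$$

The function $g$ is $(2,\alpha)$-Hölder. The difference $f-\lambda g$ takes only the values $0$ and $-2\lambda r^\alpha$, and grid points are at least $r$ apart. Hence $f$ is $(4\lambda,\alpha)$-Hölder, and $|f|\le1/4$. McShane's extension followed by truncation extends $f$ to the cube with the same two properties, so (H) holds.

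**Noise condition.** We bound $Q_X(|f|\le\lambda v^\alpha)$ for $v\le1$. It vanishes for $v<r$.

For $r\le v<R/4$, the event forces $\rho(x,W)\le v$. By (4.1), its mass is at most

$$(b/R)^d(s+2v)^d\le3^d\max\big\{(4r)^{\alpha\beta},\ 2^dR^{\alpha\beta-d}v^d\big\}\le12^dv^{\alpha\beta}.$$

For $R/4\le v\le1$, it forces $\rho(x,H)\le v$, and its mass is at most $(b+2v)^d\le24^dv^{\alpha\beta}$.

The last bound is trivial for $v>1$. Thus (N) holds whenever $C_\beta\ge24^d\lambda^{-\beta}$, and every pair we have constructed lies in $\mathcal T$.

**The source cannot see inside a cell.** Suppose we remove the well of one cell $\Gamma$, or change its signs, with the convention $\rho(x,\emptyset)=\infty$. This changes $f$ by at most $2\lambda R^\alpha$, and only at points of $\Gamma$ other than its corner. These points have $P_X$-mass at most $R^{\gamma+d}$. By (F2), the KL-divergence between the two laws of the source sample is at most $n_PR^{2\alpha+d+\gamma}\le10^{-4}$. Therefore

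$$\text{the two laws of the source sample are within }0.01\text{ in total variation.}\tag{4.2}$$

**A typical hard point receives few requests.** Draw a cell $\Gamma\subset H$ uniformly, and then $z\in W_\Gamma$ uniformly, using randomness independent of the data. Given the wells, $z$ is uniform on $W$. Put $K=2^{10}n_*r^d$. We claim that

$$\mathbb P\big(M(\{z\})>K\big)\le1/16+0.01.\tag{4.3}$$

If $n_*=n_Q$, this is Markov's inequality, because the pool contains $n_Qr^d$ copies of $z$ on average. Assume now that $n_*<n_Q$.

In part (b), the point $z$ is uniform on the union of all cores, which has $(4r)^{-d}$ points. It is independent of the requests. Hence $\mathbb E M(\{z\})\le4^dmr^d$, and Markov's inequality again gives (4.3).

In part (a), the cell $\Gamma$ is independent of the requests, so

$$\mathbb P\big(M(\Gamma)>32\,m(R/b)^d\big)\le1/32 .$$

Consider a modified experiment in which the source labels are generated with the well of $\Gamma$ removed. In that experiment, conditionally on $\Gamma$ and the requests, $z$ is uniform on the core of $\Gamma$. So the event

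$$M(\{z\})>32\,(4r/R)^dM(\Gamma)$$

has probability at most $1/32$ there. The requests depend only on the source sample, the pool and the learner's randomness. By (4.2), the same event has probability at most $1/32+0.01$ in the true experiment. Outside the two events, $M(\{z\})\le2^{10}4^dmb^{-d}r^d=K$. This proves (4.3).

**Concluding.** Condition on $H$, the wells, $z$, and all signs except $\sigma_z$. We couple the experiments with $\sigma_z=+1$ and $\sigma_z=-1$.

By (4.2), the source samples can be made equal except with probability $0.01$. With the same pool and the same internal randomness, the requests are then equal too. The requested labels differ in law only at $z$. If $M(\{z\})\le K$, then by (F2) and Pinsker's inequality they can be made equal except with probability $\sqrt{Kr^{2\alpha}}\le0.32$.

By (4.3), the average total variation distance between the two experiments is thus at most $0.01+(1/16+0.01)+0.32<1/2$. So $z$ is misclassified with probability at least $1/4$. Averaging over the construction and using (4.1),

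$$\mathbb E\,\mathcal E_Q(\hat h)\ge2\lambda r^\alpha\cdot Q_X(W)\cdot\tfrac14\ge c\,r^{\alpha(1+\beta)}.\qquad\blacksquare$$

### 4.2 Proof of Theorem 3(a)

Fix $x\in U_{10}$. Put $t=|f(x)|+\epsilon$ and $u(y)=L\rho(x,y)^\alpha$.

**A well at $x$.** Let $f_0(y)$ be $f(y)$ clipped to the interval $[-(u(y)-\epsilon)_+,\,(u(y)-\epsilon)_+]$, and define

$$f_\pm=f_0\pm(\epsilon-u)_+ .$$

These functions are bounded by $1/4$ in absolute value, and $f_\pm(x)=\pm\epsilon$.

The functions $f_\pm$ are $(L,\alpha)$-Hölder on $\{u\le\epsilon\}$, where they equal $\pm(\epsilon-u)$. They are also $(L,\alpha)$-Hölder on $\{u>\epsilon\}$, where they equal the median of three such functions. If $u(y)\le\epsilon<u(y')$, then

$$|f_\pm(y)-f_\pm(y')|\le(\epsilon-u(y))+(u(y')-\epsilon)\le L\rho(y,y')^\alpha.$$

So both satisfy (H).

Since $|f(y)|\le|f(x)|+u(y)/2$, we have $|f_\pm-f|\le(t-u/2)_+$. This is at most $t$, and vanishes outside $B_{2t}(x)$. By (F2), the KL-divergence of the source sample under $f$ from that under $f_\pm$ is at most

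$$\tfrac43I(x,2t)\le\tfrac4{75}I(x,10t)\le\tfrac4{75}\ell .$$

**Change of measure.** Let $K=\ell/(100\epsilon^2)$ and $A=\{M(B_\epsilon(x))\le K\}$. Suppose that $A$ has probability at least $1/2$ under $f$.

Let $\mu$ be the experiment with source labels drawn from $f$ and requested labels drawn from $f_0$. The requests precede the target labels, so $\mu(A)\ge1/2$. Hence, for some sign $\sigma$, the event

$$E=A\cap\{\hat h(x)\text{ is the wrong label for }f_\sigma\}$$

has $\mu(E)\ge1/4$. Let $\nu$ be the experiment in which all labels are drawn from $f_\sigma$. Reliability gives $\nu(E)\le e^{-\ell}$.

Erase the requested labels whenever $A$ fails. The event $E$ is still determined by what remains. The functions $f_0$ and $f_\sigma$ differ only on $B_\epsilon(x)$, by at most $\epsilon$. So, after erasure, the chain rule gives

$${\rm KL}(\mu\|\nu)\le\tfrac4{75}\ell+\tfrac{16}3K\epsilon^2=\tfrac8{75}\ell .$$

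On the other hand,

$${\rm KL}(\mu\|\nu)\ge\mu(E)\log\frac1{\nu(E)}-\log2\ge\frac\ell4-\log2 .$$

These bounds are incompatible for $\ell\ge8$. Hence $A$ has probability below $1/2$, and $\mathbb E M(B_\epsilon(x))\ge K/2$.

**Total count.** Each requested point $y$ contributes $Q_X(B_\epsilon(y))\le C_d'(\epsilon/L)^{d/\alpha}$ to $\int M(B_\epsilon(x))\,dQ_X(x)$. Therefore

$$C_d'(\epsilon/L)^{d/\alpha}\,\mathbb E M\ge\frac K2\,Q_X(U_{10}).\qquad\blacksquare$$

## 5. Upper-Bound Analysis

### 5.1 Proof of Theorem 3(b)

For later use we allow any $\epsilon\in(0,1]$, and we let the procedure abstain. A *verdict* is an element of $\{-1,0,1\}$. It is *valid at $x$* if it equals ${\rm sign}f(x)$, or if it equals $0$ and $|f(x)|<\epsilon$.

Let $t_j=2^j\epsilon/7$ for $j\ge0$. For a point $y$, let $k_j(y)$ be the number of source points in $B_{t_j}(y)$, and let $\bar f_j(y)$ be the average of $Y-1/2$ over them.

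- Scale $j$ is *usable* at $y$ if $k_j(y)t_j^2\ge\ell$.
- It is *decisive* if it is usable and $|\bar f_j(y)|>3t_j$.
- The point $y$ is *settled* if scale $0$ is usable or some scale is decisive.
- The *source verdict* at $y$ is the sign of $\bar f_j(y)$ at the smallest decisive scale, and is $0$ if there is none.

> **Algorithm 1.** Let $N=\lceil8\ell\,\bar L^{d/\alpha}t_0^{-d_0}/C_d\rceil$.
>
> *Selection.* Request the unsettled points among the first $N$ pool points.
>
> *Verdict at $x$.* Let $J$ consist of those of the first $N$ pool points that lie in $B_{t_0}(x)$. If $J$ is empty, return $0$. If at least half of $J$ was requested, average $Y-1/2$ over the requested points of $J$; return the sign of this average if its absolute value exceeds $3t_0$, and $0$ otherwise. In the remaining case, return the lower median of the source verdicts at the settled points of $J$.
>
> The classifier predicts $1$ when the verdict is nonnegative.

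Since $N\le C\ell\epsilon^{-d_0}$, Theorem 3(b) follows from the next two lemmas.

**Lemma 1 (Validity).** *Under (DM) and (H), the verdict at any $x\in\mathcal X_Q$ is valid with probability at least $1-e^{-\ell}$.*

*Proof.* Call $y$ *good* if $|\bar f_j(y)-f(y)|\le2t_j$ at every usable scale. The bias at scale $j$ is at most $t_j$, and $k_jt_j^2$ grows at least fourfold from one scale to the next. By Hoeffding's inequality, given the covariates, a fixed $y$ fails to be good with probability at most

$$\sum_{i\ge0}2e^{-2\cdot4^i\ell}\le4e^{-2\ell}.$$

Let $y\in B_{t_0}(x)$ be good and settled. Then $|\bar f_j(y)-f(x)|\le3t_j$ at every usable scale, so a decisive scale gives the sign of $f(x)$. If no scale is decisive, then scale $0$ is usable and $|f(x)|\le6t_0<\epsilon$. In both cases, the source verdict at $y$ is valid at $x$.

Now consider three events.

1. We have $|J|\ge4\ell/t_0^2$. By (2.1) and (F1), this fails with probability at most $e^{-2\ell}$.
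2. Fewer than a quarter of the points of $J$ fail to be good. The pool is independent of the source. So, given event 1, Markov's inequality bounds the failure probability by $16e^{-2\ell}$.
3. If at least half of $J$ was requested, the average over the requested points is within $2t_0$ of $f(x)$. The selection does not use target labels. So, given event 1, Hoeffding's inequality bounds the failure probability by $2e^{-2\ell}$.

Suppose all three hold. If at least half of $J$ was requested, the verdict is valid by event 3. Otherwise, more than half of the settled points of $J$ are good. The valid verdicts form a set of consecutive integers, so the median is valid. The total failure probability is at most $19e^{-2\ell}\le e^{-\ell}$. $\square$

**Lemma 2 (Requests).** *Assume (H). Let $\iota(y)=I\big(y,(|f(y)|+\epsilon)/80\big)$. If $\iota(y)>\ell$, then $y$ is unsettled with probability at most $3e^{-\iota(y)}$.*

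*Proof.* Let $j$ be the largest index with $5t_j<|f(y)|$, or $j=0$ if there is none. Then $t_j\le1/7$ and $|f(y)|+\epsilon\le17t_j$. Hence $I_j:=I(y,t_j)\ge4\iota(y)$.

By (F1), we have $k_jt_j^2\ge I_j/2$ except with probability $e^{-I_j/(8t_j^2)}\le e^{-I_j}$. On that event scale $j$ is usable, and $|\bar f_j(y)-f(y)|\le2t_j$ except with probability $2e^{-I_j}$. If $j=0$, usability settles $y$. If $j>0$, then $|\bar f_j(y)|>3t_j$, so scale $j$ is decisive. $\square$

### 5.2 Proof of Theorem 2

By (2.1) and (F3),

$$\int\min\big\{1,\ 1/I(x,|f(x)|/80)\big\}\,dQ_X(x)\le C\epsilon_P^\beta.\tag{5.1}$$

By Lemma 2, a point $y$ is unsettled with probability at most $\min\{1,\ell/\iota(y)\}$. So Algorithm 1 satisfies

$$\mathbb E M\le C\ell^2\epsilon^{-d_0}\epsilon_P^\beta.\tag{5.2}$$

Set $\epsilon=A\min\{n_Q,m\epsilon_P^{-\beta}\}^{-1/d_0}$ for a large constant $A\ge1$. The source alone yields error $C\epsilon_P^{1+\beta}$ by [1, Theorem 2]. It therefore suffices to attain $C\epsilon^{1+\beta}$, and we may assume $\epsilon\le1$.

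**The learner.** A single run of Algorithm 1 would lose a logarithm. Instead, we run it at several levels in parallel, with

$$\epsilon_i=2^i\epsilon,\qquad\ell_i=8+id_0,\qquad\text{for all }i\ge0\text{ with }\epsilon_i\le1 .$$

All levels use the same source sample and the same pool. For large $A$, each level needs at most $n_Q$ pool points.

Before any label is requested, we *drop* level $i$ if its list has more than $2^{-i/2}m/4$ points. The remaining lists contain at most $m$ points in total, and we request them in one batch. At $x$, we follow the verdict of the largest undropped level whose verdict is nonzero. If there is none, we predict $1$.

**Its error.** Put $p=d_0-3/4$. By (5.2) and Markov's inequality, level $i$ is dropped with probability at most

$$C\ell_i^2\,2^{-i(d_0-1/2)}\le C2^{-ip}.$$

Let $x\in\mathcal X_Q$ satisfy $\epsilon_i\le|f(x)|<2\epsilon_i$. An error at $x$ requires that level $i$ is dropped, or that some level $i'\ge i$, run to completion, gives an invalid verdict. By Lemma 1, this has probability at most

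$$C2^{-ip}+\sum_{i'\ge i}e^{-\ell_{i'}}\le C2^{-ip}.$$

So every $x\in\mathcal X_Q$ is misclassified with probability at most $C\min\{1,(\epsilon/|f(x)|)^p\}$. Since $p-1=d/\alpha+1/4>\beta$, (F3) gives

$$\mathbb E\,\mathcal E_Q(\hat h)\le C\epsilon\int\min\{1,(\epsilon/|f|)^{p-1}\}\,dQ_X\le C\epsilon^{1+\beta}.\qquad\blacksquare$$

### 5.3 Proof of Theorem 4

The bound on the number of requests holds by construction. Fix $x\in\mathcal X_Q$ with $t=|f(x)|>0$.

**The vote.** Order the source points by distance to $x$, and do the same for the requested points. In each list, consider the sum of $Y-\eta(X)$ over the first $k$ points. Except with probability $2ne^{-2\ell}$, all these sums are at most $\sqrt{k\ell}$ in absolute value. This is Hoeffding's inequality, applied to the second list conditionally on the source sample and the pool.

On this event, the noise in $S_k$ is at most $2\sqrt{k\ell}$ for every $k$. On $B_{t/2}(x)$, the function $f$ has the sign of $f(x)$ and absolute value at least $t/2$. So the vote cannot stop with the wrong sign inside this ball, and it has stopped there once $kt/2>4\sqrt{k\ell}$. Consequently,

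$$x\text{ is classified correctly if }B_{t/2}(x)\text{ contains more than }64\ell/t^2\text{ labeled points.}\tag{5.3}$$

**Part (a).** Let $t\ge\epsilon$ and $U=U_{1/80}$. Let $N$ be the smallest power of two that is at least $130\,\ell\,(4\bar L)^{d/\alpha}\epsilon^{-d_0}/C_d$. The hypotheses give $N\in\mathcal N$ and $m'\ge\ell+6NQ_X(U)$. Write $t_y=|f(y)|+\epsilon$, and consider the following events.

1. We have $|\hat f_k(y)-f(y)|\le L\rho_k(y)^\alpha+\tau_k$ for all pool points $y$ and all $k\le n_P$.
2. For every pool point $y\notin U$, the ball $B_{t_y/40}(y)$ contains at least $1600\ell/t_y^2$ source points.
3. The ball $B_{t/4}(x)$ contains more than $64\ell/t^2$ of the first $N$ pool points.
4. At most $m'$ of the first $N$ pool points lie in $U$.

The expected counts in events 2 and 3 are at least $6400\ell/t_y^2$ and $130\ell/t^2$ respectively. By Hoeffding's inequality and (F1), these four events and the event behind (5.3) all hold except with probability $6n^2e^{-2\ell}+2^{-\ell}\le2/n$. Assume that they hold.

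If $B_{t/2}(x)$ contains more than $64\ell/t^2$ source points, then (5.3) applies. Suppose it does not. Let $y\in B_{t/4}(x)$ be one of the first $N$ pool points. By event 3 and (5.3), it is enough to show that $y$ is requested.

Let $k$ be the smallest element of $\mathcal K$ with $L\rho_k(y)^\alpha>\tau_k$. It exists because $\max\mathcal K>n_P$.

*The point $y$ is $k$-undecided.* Let $k'\in\mathcal K$ with $k'<k$, so that $L\rho_{k'}(y)^\alpha\le\tau_{k'}$. If $\tau_{k'}<t/8$, then $B_{t/4}(y)\subset B_{t/2}(x)$ would contain $k'>64\ell/t^2$ source points, which we have excluded. So $\tau_{k'}\ge t/8$, and event 1 gives

$$|\hat f_{k'}(y)|\le5t/4+2\tau_{k'}\le12\tau_{k'}.$$

Taking $k'=k/2$ also shows that $\tau_k\ge\epsilon/12$. For $k=1$, this last bound is immediate.

*Its competitors lie in $U$.* Let $y'$ be a $k$-undecided pool point with $\rho_k(y')\ge\rho_k(y)$, and suppose that $y'\notin U$. Since $40/26>\sqrt2$, there is a power of two $k_0$ with

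$$t_{y'}/40\le\tau_{k_0}<t_{y'}/26 .$$

Event 2 gives $k_0\le n_P$ and $L\rho_{k_0}(y')^\alpha\le\tau_{k_0}$. As $L\rho_k(y')^\alpha>\tau_k$, monotonicity forces $k_0<k$. Since $y'$ is $k$-undecided, event 1 then gives $|f(y')|\le14\tau_{k_0}$. Together with $\epsilon\le12\tau_k\le12\tau_{k_0}$, this yields $t_{y'}\le26\tau_{k_0}$, a contradiction.

By event 4, at most $m'$ points, including $y$, rank at least as high as $y$ for the pair $(k,N)$. Hence $y$ is requested.

**Part (b).** For a large constant $A$, and then a larger constant $A'$, put

$$u=A\,\ell^{1/d_0}\epsilon_P,\qquad v=A'\big(\ell^4/\min\{n_Q,m\epsilon_P^{-\beta}\}\big)^{1/d_0}.$$

If $t\ge u$, then by (2.1) the ball $B_{t/2}(x)$ contains at least $130\ell/t^2$ source points on average, for $Q_X$-almost every such $x$. By (F1) and (5.3), $x$ is misclassified with probability at most $2/n$.

Suppose next that $v\le\min\{u,1\}$. By (5.1), $Q_X(U_{1/80})\le C\ell\epsilon_P^\beta$. The definition of $v$ gives

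$$n_Q\ge(A')^{d_0}\ell^4v^{-d_0},\qquad m\ge(A')^{d_0}\ell^4\epsilon_P^\beta v^{-d_0}\ge(A'/A)^{d_0}\ell^3 .$$

So part (a) applies with $\epsilon=v$.

In all cases, almost every $x$ with $|f(x)|\ge\min\{u,v\}$ is misclassified with probability at most $2/n$. By (N),

$$\mathbb E\,\mathcal E_Q(\hat h)\le C\min\{u,v\}^{1+\beta}+2/n .$$

The first term has the required order. So does the second, because $n_{\rm eff}\le n$ and $1+\beta<d_0$. $\blacksquare$

## Final Remarks

The additive rate of [1] is optimal for i.i.d. target labels and for every label-blind selection. Once the selection may read the source labels, each request is worth $\epsilon_P^{-\beta}$ i.i.d. labels, and no more, until the pool becomes the constraint.

We have treated $\alpha\le1$ and targets satisfying (DM). The bounded covering number regime of [1] is not addressed. We also do not claim that the logarithmic factors in Theorem 4 are necessary.

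## References

1. S. Kpotufe and G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833, 2018.
2. J.-Y. Audibert and A. Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
3. C. Berlind and R. Urner. Active nearest neighbors in changing environments. *ICML*, 2015.
4. R. Pathak, C. Ma and M. Wainwright. A new similarity measure for covariate shift with applications to nonparametric regression. *ICML*, 2022.
5. N. Galbraith and S. Kpotufe. Classification tree pruning under covariate shift. arXiv:2305.04335, 2023.
6. S. Hanneke and S. Kpotufe. On the value of target data in transfer learning. *NeurIPS*, 2019.
7. T. T. Cai and H. Wei. Transfer learning for nonparametric classification: minimax rate and adaptive classifier. *Ann. Statist.*, 2021.
8. H. Reeve, T. Cannings and R. Samworth. Adaptive transfer learning. *Ann. Statist.*, 2021.
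9. L. Zhou and Y. Yang. On a synergistic learning phenomenon in nonparametric domain adaptation. arXiv:2511.17009, 2025.
10. P. Zamolodtchikov. A minimax theory of nonparametric regression under covariate shift. arXiv:2603.05897, 2026.
11. S. Minsker. Plug-in approach to active learning. *JMLR*, 2012.
12. A. Locatelli, A. Carpentier and S. Kpotufe. Adaptivity to noise parameters in nonparametric active learning. *COLT*, 2017.
13. D. Lewis and W. Gale. A sequential algorithm for training text classifiers. *SIGIR*, 1994.
14. A. Saha, P. Rai, H. Daumé III, S. Venkatasubramanian and S. DuVall. Active supervised domain adaptation. *ECML PKDD*, 2011.
15. R. Castro, R. Willett and R. Nowak. Faster rates in regression via active learning. *NIPS*, 2005.
16. R. Jiang and C. Ma. Batched nonparametric contextual bandits. arXiv preprint, 2024.
17. S. Kpotufe, G. Yuan and Y. Zhao. Nuances in margin conditions determine gains in active learning. *AISTATS*, 2022.
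18. E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
19. A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

## Appendix A. Extension: Averaged Exponents

Let $\bar{\mathcal T}$ be defined like $\mathcal T$, with (TE) replaced by the following condition from [4], for some $\kappa\ge d$:

$$\int\frac{dQ_X(x)}{P_X(B(x,v))}\le C_\kappa v^{-\kappa},\qquad0<v\le1.$$

Redefine $\epsilon_P=n_P^{-1/(2+\beta+\kappa/\alpha)}$, and define $n_{\rm eff}$ from it by (1.2).

**Proposition 1.** *If $C_\kappa\ge2^{d+2}$ and $C_\beta$ is large enough, then Theorem 1(a) holds for $\bar{\mathcal T}$. Theorem 2 holds for $\bar{\mathcal T}$ whenever $\min\{n_Q,m\epsilon_P^{-\beta}\}\ge\epsilon_P^{-d_0}$.*

*Proof.* In the stated range, the proof of Theorem 2 does not need the source-only classifier, and uses (TE) only through (5.1). The integral in (5.1) is now at most

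$$Q_X(|f|\le\epsilon_P)+\int\frac{dQ_X(x)}{I(x,\epsilon_P/80)}\le C_\beta\epsilon_P^\beta+Cn_P^{-1}\epsilon_P^{-2-\kappa/\alpha}\le C\epsilon_P^\beta.$$

This proves the upper bound.

For the lower bound, run the construction of Section 4.1, without shrinking, with $\gamma=\kappa+\alpha\beta-d$. This choice gives the required $\epsilon_P$. Replace its source marginal by

$$\bar P_X=\tfrac12P_X+\tfrac12Q_X(\,\cdot\setminus H)+\tfrac12Q_X(H)\,\delta_0 .$$

The origin is a corner. Each cell of $H$, without its corner, therefore still has mass at most $R^{\gamma+d}$. So (4.2) and the rest of the argument are unchanged, and it remains to check the averaged condition.

For $v>R$, every ball centered on the grid has $\bar P_X$-mass at least $(v/2)^d/2$. The integral is then at most $2^{d+1}v^{-\kappa}$.

For $v\le R$ and $x\in H$, the mass is at least $R^\gamma v^d/2$. For $v\le R$ and $x\notin H$, the cell of $x$ is disjoint from $H$, and the mass is at least $v^d/2$. The integral is then at most

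$$2v^{-d}\big(1+b^dR^{-\gamma}\big)\le2v^{-d}\big(1+2^dR^{d-\kappa}\big)\le2^{d+2}v^{-\kappa}.\qquad\blacksquare$$
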